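# Memorisation of Finite Data in the Constant Gain SOM with a Reduced Width Neighbourhood

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the neighbourhood of a SOM does not span the network, distant winners do not disturb each other. We ask whether the map uses this freedom to store a finite data set exactly. The gain α is constant and the neighbourhood function h is fixed, strictly decreasing up to its width W and zero beyond. The input takes K values in a Euclidean space of any dimension. For a chain of N neurons with αh(1) ≤ 1/2, the quantisation error tends to zero with probability one if and only if K ≤ ⌈N/(W+1)⌉, whatever the data and the initial weights. For a grid of any dimension with the Manhattan distance, and any gain in (0,1), one side of length at least 8KW is sufficient. With a decreasing gain the result for the chain can fail.

## 1 Introduction

Probability one self-organisation of the one-dimensional Self-Organising Map (SOM) is proved in [2], [1], [4]. In [5] Flanagan reduces the width of the neighbourhood to as little as about half the network, and his proof then calls for three separated intervals of input instead of two. Narrower neighbourhoods are treated in [6]. Here we ask what the map does when the extra inputs are missing.

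A reduced width creates a new possibility. If the winners of different input values are far enough apart, each is moved by its own input only, and converges to it. Counting shows when there is room for this. The question is whether the algorithm finds such a configuration, since at the limit there is only one admissible set of winners. We prove that for moderate gain it does.

The closest earlier results that we know concern discrete inputs. Lin and Si [8] study convergence to a stationary state by the Robbins–Monro method, and the algorithm is known to be locally a gradient descent of an extended distortion [3, Section 6]. Neither says that the error vanishes. The usual way to reduce the error is to decrease both the gain and the width [3]. Here both stay fixed.

The neurons form a grid $V=\{1,\dots,N\}\times\{1,\dots,N_2\}\times\dots\times\{1,\dots,N_d\}$ with distance $|i-j|=\sum_k|i_k-j_k|$. The case $d=1$ is the *chain*. The weights $x_i$ lie in $\mathbb R^D$, with $D$ arbitrary. The inputs $\omega(t)$ are independent and identically distributed on a set $S$ of $K\ge2$ points, each of probability at least $\epsilon>0$. The least distance between two points of $S$ is $\kappa$.

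The *winner* of $a\in S$ is the neuron minimising $\|x_i-a\|$, with ties broken by a fixed ordering of $V$. If $v$ is the winner of $\omega(t)$ then

$$x_i(t+1)=x_i(t)+\alpha\,h(|i-v|)\,(\omega(t)-x_i(t)),\tag{1}$$

where $0<\alpha<1$, $W\ge1$ and

- $1=h(0)>h(1)>\dots>h(W)>0$,
- $h(k)=0$ for $k>W$.

The quantisation error is $E(t)=\max_{a\in S}\min_i\|x_i(t)-a\|$.

Section 2 states the theorems and reduces them to three lemmas, which are proved in Section 3. The Appendix contains two constructions for the chain and the example with decreasing gain.

## 2 Theorems for Memorisation

The map *memorises* $S$ if, from some time on, the winners of the $K$ inputs never change and are pairwise more than $W$ apart. After that time the winner of $a$ moves only when $a$ is presented, and its distance from $a$ is then multiplied by $1-\alpha$. So, almost surely on this event, $E(t)\to0$ exponentially fast. The other weights need not converge.

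**Theorem 1** *Consider a chain with arbitrary initial weights.*

*(a) If $K\le\lceil N/(W+1)\rceil$ and $\alpha h(1)\le1/2$, then the map memorises $S$ with probability one.*

*(b) If $K>\lceil N/(W+1)\rceil$, then for every gain $\limsup E(t)\ge\kappa$ with probability one.*

**Theorem 2** *On a grid with $N\ge8KW$, for every $\alpha\in(0,1)$ and arbitrary initial weights, the map memorises $S$ with probability one.*

For the widths of [5], other than $W=N-1$, we have $\lceil N/(W+1)\rceil=2$. For moderate gain, a third input value is therefore exactly the first one that the chain cannot memorise.

**Proof :** The weights remain in the convex hull $C$ of $S$ and the initial weights. By Lemma 1 or Lemma 2, followed by Lemma 3, there is a $T$ with the following property. From any weights in $C$, some sequence of at most $T$ inputs leads to a state from which memorisation has probability at least $1/2$. The conditional probability of memorisation given the past is thus always at least $\epsilon^T/2$. Lévy's zero–one law gives Theorem 1(a) and Theorem 2.

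For (b), fix $\gamma>0$. Present each input in turn, so many times that all neurons within $W$ of its winner come within $\gamma$ of it. The winner is constant during each turn, by Proposition 1(a). Two of these $K$ winners are at most $W$ apart. When the later of the two turns starts, its winner is within $\gamma$ of a different input, so $E\ge\kappa-\gamma$. Almost surely this finite sequence occurs infinitely often. □

The use of one favourable input sequence comes from [2], [1], [4], and repeating an input until a neighbourhood collapses is the device of [4], [5]. The difficulty here is that making room for one input can erase another.

In outline, we set aside one of the two closest inputs and store the others by induction. The two closest inputs then take turns at holding one winner. On the chain they push their neighbours outwards until there is room for both. On the grid they travel along the long axis until they can separate.

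## 3 Proving Memorisation

Let $\Delta$ be the diameter of $C$, let $\eta=\kappa/4$, and put $\rho_k=1-\alpha h(k)$. Then $0<\rho_0<\dots<\rho_W<1$. Choose $n_0$ such that for all $n\ge n_0$

$$\Delta\rho_W^n\le\eta,\qquad \Delta\rho_k^n<\eta\rho_{k+1}^n\quad(0\le k<W).\tag{2}$$

A neuron $v$ *covers* the set $B(v)=\{i\in V:|i-v|\le W\}$. A neuron has *colour* $a\in S$ if its weight is within $\eta$ of $a$. A *run* is a repeated presentation of one input, and it is *long* if its length is at least $n_0$. Throughout, "bounded" means bounded uniformly over weights in $C$.

**Proposition 1**

*(a) During a run of $a$ its winner $v$ does not change. A run of length $n$ multiplies $x_i-a$ by $\rho_{|i-v|}^n$ for $i\in B(v)$. After a long run all of $B(v)$ has colour $a$.*

*(b) If some neuron has colour $a$, then so has the winner of $a$.*

*(c) Let the winner of $a$ have colour $a$. It is still the winner after any sequence of inputs which does not move it and leaves no moved neuron with colour $a$.*

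**Proof :** Part (a) follows from (1) and (2), since the winner's distance from $a$ is contracted most. Parts (b) and (c) follow from the definition of the winner. □

**Proposition 2** *Let $f,g\in S$ be at distance $\delta>0$. If $\|y-f\|\le\eta$ and $x=g+\lambda(y-g)$ with $0<\lambda\le1$, then*

$$\delta-\tfrac54\lambda\delta\le\|x-f\|\le\delta-\tfrac34\lambda\delta.\tag{3}$$

*If a long run of $g$ moves two neurons of colour $f$ at different distances from its winner, the further one ends strictly closer to $f$.*

**Proof :** We have $x-f=(1-\lambda)(g-f)+\lambda(y-f)$ and $\eta\le\delta/4$. For the last claim, (2) gives $\rho_{k+1}^n>4\rho_k^n$. □

**Definition 1** *A set of inputs is* stored *if each of them has a winner of its own colour and these winners are pairwise more than $W$ apart. The winners are then called* tokens. *A neuron is* uncovered *if no token covers it. To* refresh *a token is to give its input a long run.*

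By Proposition 1, refreshing changes no token. If a further input $f$ has an uncovered winner, a long run adds $f$ to the stored set. The same can be achieved whenever an uncovered neuron has colour $f$. Indeed, once all tokens are refreshed no covered neuron has colour $f$, so the winner of $f$ is uncovered.

Lemmas 1 and 2 use the same induction on subsets $R\subseteq S$. One long run stores a single input. For larger $R$, let $\delta$ be the least distance between its points, and let $f$ belong to a pair at that distance. First store $R\setminus\{f\}$. The one input of $R$ outside the stored set is called *free*, and its identity will change. To *finish* is to store $R$.

A *deep* run has length $m$, a large number chosen in each proof. It brings the neurons that it moves within $\gamma=\Delta\rho_W^m$ of its input.

**Lemma 1** *Under the assumptions of Theorem 1(a), $S$ can be stored from any state by an input sequence of bounded length.*

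**Proof :** Let the tokens be $v_1<\dots<v_r$, with inputs $a_1,\dots,a_r$, where $r=|R|-1$. Define the numbers of spare neurons

$$s_0=v_1-1,\qquad s_j=v_{j+1}-v_j-W-1\quad(0<j<r),\qquad s_r=N-v_r.$$

Since $N\ge r(W+1)+1$,

$$s_0+\dots+s_r\ge W+1.\tag{4}$$

Put $n=n_0$ and $\theta=\frac34\delta\rho_0^{2n}$. We take $m$ so large that $\gamma<\theta$ and that finitely many further conditions below are met. Call a token *active* if its input is at distance $\delta$ from the free input, and some neuron covered by this token alone is within $\delta-\theta$ of the free input.

*Step 1: obtaining an active token.* Call a stored input a *partner* if it is at distance $\delta$ from $f$.

Suppose the tokens of two partners cover a common neuron. They are then consecutive, say $v_j,v_{j+1}$, and $s_j<W$. By (4) another spare number is positive, and by reflection we may assume $s_{j+1}+\dots+s_r>0$. Also

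$$(a_{j+1}-a_j)\cdot(f-a_j)=\tfrac12\|a_{j+1}-a_j\|^2>0.$$

Proposition 4 of the Appendix now finishes or gives an active token.

Otherwise refresh all tokens deeply, partners first. For large $m$ the winner of $f$ is either uncovered, and we finish, or has the colour of a partner. In the second case only that partner's token covers it. A run of $f$ of length $n$ replaces this token, and the new token is active by (3).

*Step 2: exchanges.* Let $v$ be active, with input $g$, and let $f$ be free. The *zone* $J=[p,q]$ is the largest interval containing $v$ whose neurons are covered by no other token.

Refresh the other tokens deeply. The neurons they cover are then at least $\delta-\gamma$ from $f$. Hence the winner of $f$ is uncovered, and we finish, or it lies in $B(v)\cap J$, all of which has colour $g$. Give $f$ a run of length $n$. Now $f$ holds a token in $J$ and $g$ is free. The new token is active by (3). We call this an *exchange*, and repeat it.

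Let $u_0,u_1,\dots$ be the successive positions of the active token, and let $I_t=B(u_t)\cap J$. If $I_t\not\subseteq I_{t+1}$, an uncovered neuron has the colour of the free input, and we finish. Otherwise the sets $I_t$ increase. After boundedly many exchanges, four consecutive ones $I_t,\dots,I_{t+3}$ equal the same interval $I$.

By Proposition 2, $u_{t+2}$ is an end of $I$ and $u_{t+3}$ is the other end. Both ends therefore cover $I$ and nothing more of $J$. It follows that

$$I=J,\qquad |J|\le W+1.\tag{5}$$

In further exchanges the token alternates between $p$ and $q$, unless we finish.

*Step 3: widening the zone.* Let the active token be $v_j$. By (5), $s_{j-1}+s_j=|J|-1\le W$. By (4) and reflection we may assume that $j<r$ and $s_{j+1}+\dots+s_r>0$. Then $v_{j+1}=q+W+1$.

Put $c=a_{j+1}$. Name the two alternating inputs so that $f$ takes position $p$ and $g$ takes position $q$. Observe that

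$$(c-g)\cdot(f-g)+(c-f)\cdot(g-f)=\delta^2>0.$$

If the first term is positive, apply Proposition 4 while $g$ holds the token at $q$. If not, and $|J|\le W$, apply it while $f$ holds the token at $p$. In both cases the token covers $q+1$, as required. We finish or obtain an active token at $q+1$.

The other tokens which move, $v_{j+1}$ among them, go to the right or to previously uncovered neurons. By (5), every neuron within $W$ of $[p,q+1]$ was covered. So the new zone contains $[p,q+1]$, and we return to Step 2. In view of (5) there are at most $W+1$ such returns.

There remains the case $|J|=W+1$ and $(c-g)\cdot(f-g)\le0$. Just after $g$ takes position $q$, refresh the tokens in the order $v_1,\dots,v_{j-1},v_r,\dots,v_j$. Use length $n$ for $v_j$ and deep runs for the others.

By Proposition 2, $p$ is now the neuron of $J$ closest to $f$, and it is within $\delta-\theta$ of $f$. Every other covered neuron outside $J$ is within $\gamma$ of a stored input or of the segment from $g$ to $c$. All those points are at least $\delta$ from $f$. So the winner of $f$ is uncovered or is $p=v_j-W$. In the second case Proposition 3 with $k=j$ stores $R$, because $p$ covers no token to its left. □

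The next proof processes the tokens in order along one direction, much as in the translation orderings of Guibas and Yao [7].

**Lemma 2** *Under the assumptions of Theorem 2, $S$ can be stored from any state by an input sequence of bounded length.*

**Proof :** Call the first coordinate of a neuron $i$ its *level* $\ell(i)$. Put $i^\pm=i\pm(W,0,\dots,0)$. Then

$$|i^+-j|=|i-j|+W\quad\text{if }\ell(j)\le\ell(i),\tag{6}$$

and the same holds for $i^-$ if $\ell(j)\ge\ell(i)$. A *slab* is a block of $2W$ consecutive levels containing no token.

The inductive step proceeds in stages. At the start of a stage let $t$ be the number of inputs used so far in the whole construction. Choose $n\ge n_0$ with $\Delta\rho_W^n<\eta\rho_0^t$, and then $m$ large in terms of $t$ and $n$. Every run in the stage has length $n$ or $m$.

*Step 1: preparation.* Choose a slab. On each side of it refresh the tokens in order of level, starting nearest the slab.

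In the first stage all these runs are deep. One of the $K$ consecutive blocks of $2W$ levels following level $\lfloor N/2\rfloor-KW$ is a slab, and we use it. There are at most $N/2+KW$ levels on either side of it. The winner $u$ of the free input $f$ is uncovered, and we finish, or has the colour of an input $g$ with $\|f-g\|=\delta$. Let $v$ be the token of $g$. Reflect the grid, once and for all, so that $v$ is below the slab.

In a later stage, $v$ is the token placed for the free input in the preceding stage, $g$ is its input, and $f$ is the input which it replaced. Use a slab above $v$, whose existence is shown in Step 4. Refresh $v$ with length $n$ and the others deeply. Neuron $v$ had colour $f$ before $g$ took it, so by (3) it is within $\delta-\frac34\delta\rho_0^{t+n}$ of $f$. For large $m$ the winner $u$ of $f$ is again uncovered or has colour $g$.

Among the other tokens below the slab, call those refreshed before $v$ *upper* and those refreshed after $v$ *lower*. We have $u\in B(v)$. No lower token, and no token above the slab, covers $u$. For each token $w$ below the slab, $w^+$ exists. By (6) no later refresh has moved it, so it is at distance less than $\eta\rho_0^t$ from the input of $w$.

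If $u=v$, give $f$ a run of length $n$ and refresh the lower tokens deeply again, in the same order. By Proposition 2, for large $m$ the winner of $g$ is uncovered or has colour $f$. It is not $v$, because $v^+$ is closer to $g$. Interchanging the names $f$ and $g$, we have the situation of the last paragraph with $u\ne v$.

*Step 2: the pass.* Give $f$ a run, with winner $u$. If $\ell(u)\le\ell(v)$, next give $g$ a run. Then give a run to the input of each upper token, in the reverse of the order in which they were refreshed. Say that a *jump* occurs if, at its turn, an input other than $f$ has its winner outside $B(w)$, where $w$ is its old token.

Up to and including the first jump, $w^+$ has not been moved by the pass when the turn of $w$ comes. For $w=v$ this follows from (6) and $u\neq v$. For an upper $w$, each earlier winner of the pass is within $W$ of an old token $w'\ne w$ with $\ell(w')\le\ell(w)$, and (6) gives $|w^+-w'|>2W$.

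Suppose there is no jump. Each input after $f$ then has a winner of its own colour. That winner is consequently covered neither by a lower token nor by an earlier winner of the pass. The slab keeps it more than $W$ from the tokens above. By Proposition 1(c), all of $R$ is stored if $\ell(u)\le\ell(v)$. If $\ell(u)>\ell(v)$, then $R\setminus\{g\}$ is stored, and $u$ takes the role of $v$ in the next stage. Its level has risen, so there are at most $N$ stages.

*Step 3: jumps.* Suppose the first jump concerns an input $c$, with old token $w$ and winner $z\notin B(w)$. Comparison with $w^+$ gives $\|x_z-c\|<\eta\rho_0^t$. The runs of $c$ in this stage had winner $w$, and any other run moving $z$ would have given it another colour. So $z$ is uncovered and has not moved during the stage.

It follows that $c$ was not free at the start of the stage, or we would have finished in Step 1. Its winner at that time was $w$, whose distance from $c$ was therefore also less than $\eta\rho_0^t$.

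A neuron that acquired colour $c$ during the first $t$ inputs is at distance greater than $\eta\rho_0^t$ from $c$. Hence no earlier run had ever changed the colour of $w$. But $w$ is no longer the winner of $c$, so by Proposition 1 a run has now changed its colour.

At a jump we restart the whole construction from the current state, without resetting $t$. Each jump marks the first change of colour of some neuron, so there are at most $|V|$ restarts. The number of runs is bounded, and each length is bounded in terms of the preceding ones. The total length is therefore bounded.

*Step 4: there is room for the slab.* Consider a stage with $\ell(u)>\ell(v)>W$. The neuron $v^-$ received colour $g$, and by the counterpart of (6) it is not covered by $u$. If it is uncovered at the end of the stage, it still has colour $g$ and we finish. Otherwise some token has its level in $[\ell(v)-2W,\ell(v)]$. This token is lower in all later stages, so it never moves again. Also $\ell(u)$ exceeds its level by at most $3W$.

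At the start of a later stage, let $k_1$ of the other tokens have level at most $\ell(v)$, and let $k_2$ have greater level. Then $k_1+k_2\le K-2$, and the last paragraph gives

$$\ell(v)\le N/2+KW+3Wk_1.$$

If there were no slab above $v$, we would have $N-\ell(v)<2W(k_2+1)$. Adding the two inequalities gives $N<N/2+4KW$, contrary to $N\ge8KW$. □

A stored set need not stay stored, since a neuron pulled between two inputs can pass arbitrarily close to a third. The last lemma deals with this.

**Lemma 3** *There is an $m$ with the following property. If $S$ is stored and each token is refreshed once with length $m$, then with probability at least $1/2$ no winner ever changes afterwards.*

**Proof :** Count time from the end of these runs. Let $y(t)$ be the process in which each input $a$ always uses its token $v_a$ as winner. It suffices to show that, with probability at least $1/2$, each $v_a$ is the true winner in every state $y(t)$. If $a$ has been presented $n_a(t)$ times, then

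$$\|y_{v_a}(t)-a\|\le\Delta\rho_0^{m+n_a(t)}.\tag{7}$$

A neuron which is uncovered, or covered by $v_a$ alone, never overtakes $v_a$. Nor does one covered by a single other token, since it keeps that token's colour. Consider then a neuron $i$ covered by at least two tokens. Each input acts on $y_i$ as a homothety with ratio in $[\rho_0,1]$.

*Late times.* We use a standard estimate for self-similar measures. Put $n=n_0$ and

$$Q_t(\sigma)=\sup_z P(\|y_i(t)-z\|\le\sigma).$$

Two different runs of length $n$ give $i$ two different colours. A ball of radius $\sigma<\eta$ cannot contain weights of both colours. Conditioning on the last $n$ inputs therefore gives

$$Q_t(\sigma)\le(1-\epsilon^n)\,Q_{t-n}(\sigma\rho_0^{-n})\qquad(t\ge n,\ \sigma<\eta).$$

By iteration,

$$Q_t(\eta\rho_0^{\epsilon t/2})\le(1-\epsilon^n)^{\lfloor\epsilon t/(2n)\rfloor}.$$

Chernoff's bound gives $P(n_a(t)<\epsilon t/2)\le e^{-\epsilon t/8}$. With (7), the probability that some $v_a$ is overtaken at time $t$ is bounded by a summable sequence, independent of the state and of $m\ge n_0$. Fix $T_1$ such that its sum over $t>T_1$ is at most $1/2$.

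*Early times.* Let $c$ be the last input whose refresh moved $i$. Before that refresh $i$ had another colour, so

$$3\eta\rho_1^m\le\|y_i(0)-c\|\le\Delta\rho_W^m.$$

For $t\le T_1$ we have $y_i(t)=F(y_i(0))$, where $F$ belongs to a finite family of homotheties independent of $m$. If $F(c)\ne a$, then $\|y_i(t)-a\|$ is bounded away from zero for large $m$. If $F(c)=a$, it is at least $3\eta\rho_0^{T_1}\rho_1^m$. For large $m$ both bounds exceed $\Delta\rho_0^m$. By (7), no token is overtaken up to time $T_1$. □

## 4 Conclusion

With constant gain and $\alpha h(1)\le1/2$, a chain memorises every data set for which it has room. Its capacity $\lceil N/(W+1)\rceil$ depends neither on the dimension nor on the geometry of the data. Up to that capacity the error vanishes exponentially, and beyond it the error has upper limit at least $\kappa$. Proposition 5 shows that decreasing the gain can prevent the error from vanishing.

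Two gaps remain. The restriction on the gain enters only in Proposition 4, and we do not know whether it is necessary. For a cubic grid of side $N$, Theorem 2 stores of order $N/W$ points, while there is room for of order $(N/W)^d$.

## Appendix

Propositions 3 and 4 use the notation of Lemma 1, with $f$ the free input.

**Proposition 3** *Let $s_k+\dots+s_r>0$. Refresh the tokens in the order $v_1,\dots,v_{k-1},v_r,\dots,v_k$, and possibly follow this by a run of $a_{k-1}$ of any length. Suppose that $f$ then has winner $v_k-W$ and is given a long run.*

*At most $r$ further long runs store $R$ if $v_k-W$ covers no token to its left, and store $R\setminus\{a_{k-1}\}$ otherwise. The token $v_k$ moves. Each of $v_k,\dots,v_r$ which moves goes to the right or to a previously uncovered neuron.*

**Proof :** The run of $f$ moves every neuron covered by both $v_{k-1}$ and $v_k$. So after it, every neuron moved by the optional run has colour $f$ or $a_{k-1}$.

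Suppose that the latest run had winner $v_l-W$ and that $s_l+\dots+s_r>0$. This holds at first with $l=k$. The neuron $v_l+1$ exists and has colour $a_l$, so the winner $z$ of $a_l$ has colour $a_l$. Hence $z$ is covered by none of the new winners. Moreover, it either was uncovered or lies in $(v_l,v_l+W]$.

If $l=r$ or $z\notin B(v_{l+1})$, a long run of $a_l$ disturbs no other token. We are then done by Proposition 1(c).

Otherwise $z$ had colour $a_{l+1}$ before the refresh of $v_l$. If that refresh had length $n'$, then

$$\|x_z-a_l\|\ge3\eta\rho_{z-v_l}^{n'},\qquad\|x_{v_l+1}-a_l\|\le\Delta\rho_1^{n'}.$$

By (2) this forces $z=v_l+1$. Hence $s_l=0$ and $z=v_{l+1}-W$. Give $a_l$ a long run and continue with $l+1$. □

**Proposition 4** *Let $\alpha h(1)\le1/2$. Suppose that $v_j$ and $v_{j+1}$ cover a common neuron, that $s_{j+1}+\dots+s_r>0$, and that*

$$\|f-a_j\|=\delta,\qquad(a_{j+1}-a_j)\cdot(f-a_j)>0.$$

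*Then an input sequence of bounded length either finishes, or replaces $v_j$ by an active token of $f$ at $w=v_{j+1}-W$. In the second case the other tokens move as in Proposition 3 with $k=j+1$.*

**Proof :** Write $a=a_j$ and $c=a_{j+1}$. Define

$$\varphi(z)=\|a+z(c-a)-f\|^2=\delta^2+\|c-a\|^2z(z-2z_0),\qquad z_0=\frac{(c-a)\cdot(f-a)}{\|c-a\|^2}.$$

Here $z_0>0$. As $\delta$ is the least distance in $R$, we have $\varphi(1)\ge\delta^2$, so $2z_0\le1$.

Put $e=w-v_j$, which lies in $[1,W]$. Let $\nu\ge1$ be the least integer with $\rho_e^\nu<2z_0$. Since $\rho_e\ge\rho_1\ge1/2$,

$$z_0\le\rho_e^\nu<2z_0.\tag{8}$$

Refresh the tokens deeply in the order of Proposition 3 with $k=j+1$, and then present $a$ exactly $\nu$ times. Each neuron $i\in[w,v_j+W]$ is now within $\gamma$ of $a+\rho_{i-v_j}^\nu(c-a)$. Every other covered neuron is within $\gamma$ of a stored input.

By (8), $\varphi(\rho_e^\nu)<\delta^2$, and $\varphi$ is strictly increasing from $\rho_e^\nu$ onwards. So for large $m$, $w$ is strictly closer to $f$ than any other covered neuron. One $m$ serves for all the finitely many choices of $a,c,f,e$.

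If the winner of $f$ is uncovered, long runs of $f$ and then of $a$ finish, by Proposition 1. Otherwise the winner is $w$. Give $f$ a run of length $n$ and apply Proposition 3. Now $a$ is free, and the neuron $v_j$ is covered by $w$ alone. It had colour $a$ before the run of $f$, so by (3) the token $w$ is active. □

**Proposition 5** *Consider a chain with $W=1$ and $N\ge7$, and let the input be uniform on $\{-10,-1,1,10\}$. Replace $\alpha$ by gains $\alpha(t)\in(0,1)$ with $\sum\alpha(t)^2$ sufficiently small, where $\sum\alpha(t)=\infty$ is allowed. Then for suitable initial weights, $\inf_tE(t)>0$ with probability at least $1/2$.*

**Proof :** Put $\beta=(1-h(1))/(1+h(1))$ and start from

$$(-10,\,-5.5,\,-\beta,\,\beta,\,5.5,\,10,\,11,\dots,11).$$

The winners are $1,3,4,6$. Consider the process which always uses these winners. In it $x_1=-10$, $x_6=10$, and $x_i>10$ for $i\ge7$.

For $2\le i\le5$, the deviation $e_i(t)=x_i(t)-x_i(0)$ has increments $O(\alpha(t))$. The conditional mean of $e_i(t+1)$ is $(1-c_i\alpha(t))e_i(t)$, with $0<c_i<1$. So for a suitable constant $M$,

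$$\sum_{i=2}^5e_i(t)^2+M\sum_{s\ge t}\alpha(s)^2$$

is a non-negative supermartingale. If $\sum\alpha(t)^2$ is small, the maximal inequality shows that with probability at least $1/2$ all $|e_i(t)|$ stay below $\frac12\min(\beta,1-\beta)$. On this event $1,3,4,6$ remain the true winners, and $E(t)\ge(1-\beta)/2$ for all $t$. □
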